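\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Sharp bounds on the triad inconsistency of completions for some classes of non-chordal pairwise comparison data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furtado and Johnson showed that an incomplete pairwise comparison matrix $A$ with a chordal graph can be completed without increasing the maximum $3$-cycle product $MT(A)$. For a general graph, we study the least $\lambda$ such that a completion with measure at most $MT(A)^{\lambda}$ always exists. Let $g$ be the least length of a chordless cycle on four or more vertices. If the graph is bridged and $g\geq7$, then $g/(g-2)\leq\lambda\leq\sqrt{(g-2)/(g-6)}$. Both bounds are best possible, and the chordal theorem is the case $g=\infty$. Conversely, every graph with $\lambda<5/3$ is bridged, and only chordal graphs have $\lambda=1$. If fewer than a quarter of the entries in each row are missing, then $\lambda=g/(g-2)$, unless the vertices of some chordless $5$-cycle have no common neighbor, in which case $\lambda=7/3$. For almost all graphs, $\lambda=2$.
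\end{abstract}

\section{Introduction}

Ratio comparisons among $n$ alternatives are recorded in a \emph{reciprocal} matrix, that is, a positive $n$-by-$n$ matrix $A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. The matrix is \emph{consistent} if every $3$-cycle product $a_{ij}a_{jk}a_{ki}$ equals $1$. The largest of these products, denoted by $MT(A)$, is thus a measure of inconsistency.

Often only some comparisons are available. They form a \emph{partial reciprocal matrix}, PRM, whose graph $G$ has an edge for each pair that has been compared. In this case $MT(A)$ is taken over the fully specified $3$-cycles, and is $1$ if there are none. Many ways to choose the missing entries have been proposed; see \cite{AC,BFR} and the survey \cite{CB}. For given data, a completion minimizing $MT$ can be found by linear programming \cite{BFK}. We ask what can be promised about it from the pattern alone.

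Furtado and Johnson \cite{FJ} proved that, if $G$ is chordal, then $MT$ need not increase. To treat other patterns, we define the \emph{completion exponent} $\lambda(G)$ as the least $\lambda\geq1$ such that every PRM $A$ with graph $G$ has a reciprocal completion $\widetilde{A}$ with
\begin{equation}
MT(\widetilde{A})\leq MT(A)^{\lambda}. \label{def}
\end{equation}
If there is no such number, $\lambda(G)=\infty$. The result of \cite{FJ} says that $\lambda(G)=1$ for chordal $G$. We know of no earlier sharp bound of the form (\ref{def}) for non-chordal patterns.

A \emph{hole} is a chordless cycle of length at least $4$. Throughout, $g$ is the length of a shortest hole of $G$, so that $g=\infty$ means that $G$ is chordal. After giving background in Section \ref{back}, we reduce the problem to holes in Section \ref{holes}. In Section \ref{bridged} we extend the chordal theorem to the larger class of bridged graphs with $g\geq7$, for which
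\[
\frac{g}{g-2}\leq\lambda(G)\leq\sqrt{\frac{g-2}{g-6}}.
\]
Neither bound can be improved, for any such $g$. In Section \ref{nonbridged} we show that this class cannot be enlarged: a graph with $g\geq7$ satisfies the upper bound only if it is bridged, and otherwise $\lambda(G)\geq g^{(1/4-o(1))g}$. In Section \ref{dense} we find $\lambda(G)$ exactly whenever each row has fewer than $n/4$ missing entries. It is then at most $7/3$, while with $n/4$ missing entries per row it may be infinite. We also show there that $\lambda(G)=2$ for almost all graphs. Section \ref{concl} contains final comments.

The measure $MT$ is equivalent to Koczkodaj's index $K$ \cite{Kocz,DK}, since $K=1-1/MT$ \cite{BR}. So, (\ref{def}) may also be read as $1-K(\widetilde{A})\geq(1-K(A))^{\lambda}$. Indices for incomplete data that use longer cycles are discussed in \cite{KT}.

\section{Background\label{back}}

It is convenient to take logarithms. A \emph{weighting} of $G$ assigns a real number $f(u,v)=-f(v,u)$ to each ordered pair of adjacent vertices. We also put $f(v,v)=0$. Via $f(i,j)=\log a_{ij}$, weightings correspond to PRM's with graph $G$, and their extensions to the complete graph correspond to completions.

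Write $u\simeq v$ if $u$ and $v$ are equal or adjacent. A \emph{lazy walk} is a sequence $W=v_{0}v_{1}\cdots v_{k}$ with $v_{i-1}\simeq v_{i}$ for all $i$. It is a \emph{walk} if consecutive vertices are distinct. Its length is $|W|=k$, and its \emph{sum} is $f(W)=\sum_{i}f(v_{i-1},v_{i})$. Let $\tau(f)$ be the largest sum of an oriented triangle of $G$, or $0$ if there is no triangle. Thus $\tau(f)=\log MT(A)$. For a cycle $C$, define
\[
\alpha(C)=\sup\{f(C):\tau(f)\leq1\}\in[0,\infty].
\]
This does not depend on the orientation of $C$. It is the dual form of the real filling area used in geometric group theory (see \cite{Sik}). A hole is \emph{dominated} if some vertex is adjacent to all of its vertices.

The theorem that we extend is the following. It will be recovered along the way.

\begin{theorem}
\label{thFJ}\cite[Theorem 11]{FJ} If $G$ is chordal, then $\lambda(G)=1$.
\end{theorem}

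Denote distance in $G$ by $d$. A cycle is \emph{isometric} if the distance along it between any two of its vertices equals their distance in $G$. A graph is \emph{bridged} if it has no isometric cycle of length $4$ or more \cite{FaJa}. Such a cycle is a hole, so chordal graphs are bridged. The \emph{wheel} $W_{k}$, a $k$-cycle together with a vertex adjacent to all of it, is bridged but not chordal for $k\geq6$. The next result is needed only for examples. The clique complex of a graph is the simplicial complex whose simplices are the cliques.

\begin{theorem}
\label{thChepoi}\cite{Chepoi} A connected graph is bridged if and only if it has no hole of length $4$ or $5$ and its clique complex is simply connected.
\end{theorem}

For $g=\infty$, both $g/(g-2)$ and $(g-2)/(g-6)$ are understood to be $1$.

\section{Near consistent completions: reduction to holes\label{holes}}

Our first tool is a criterion on the data. Its proof applies the interval argument of \cite[Lemma 8 and Theorem 9]{FJ} to paths of any length. A similar exchange of triangle inequalities for cycle inequalities is known for the linear ordering problem \cite{NP,NV}.

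\begin{lemma}
\label{lcycle}For a weighting $f$ of $G$ and $t\geq0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ has an extension $\widetilde{f}$ to the complete graph with $\tau(\widetilde{f})\leq t$;
\item[(ii)] $|f(C)|\leq(|C|-2)t$ for every cycle $C$ of $G$;
\item[(iii)] $|f(C)|\leq(|C|-2)t$ for every triangle and every hole $C$ of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the complete graph, the diagonals from one vertex divide a $k$-cycle into $k-2$ triangles. So (i) implies (ii). A chord divides a $k$-cycle into cycles of lengths $k_{1},k_{2}$, with $(k_{1}-2)+(k_{2}-2)=k-2$. So (ii) and (iii) are equivalent, by induction.

Assume (ii). The same inequality then holds for every closed walk of length at least $2$. Indeed, it is trivial for length $2$, and a longer closed walk that is not a cycle splits at a repeated vertex into two closed walks of length at least $2$.

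It suffices to add one missing edge $\{i,j\}$ so that (ii) is preserved. If $i$ and $j$ lie in different components, any value will do. Otherwise, let $P$ and $Q$ be paths from $i$ to $j$. The closed walk formed by $P$ and the reverse of $Q$ gives
\[
f(P)-(|P|-1)t\leq f(Q)+(|Q|-1)t.
\]
Hence there is an $x$ with
\begin{equation}
\max_{P}\{f(P)-(|P|-1)t\}\leq x\leq\min_{Q}\{f(Q)+(|Q|-1)t\}. \label{interval}
\end{equation}
Put $f(i,j)=x$. Up to orientation, each new cycle has length $|P|+1$ and sum $f(P)-x$ for some $P$, so it satisfies (ii).
\end{proof}

The endpoints in (\ref{interval}) are found by shortest path computations with arc lengths $t+f(u,v)$, for which there is no negative cycle. Thus the completions promised below can be built one entry at a time, in any order.

\begin{theorem}
\label{thholes}For every cycle $C$ of $G$, we have $\lambda(G)\geq\alpha(C)/(|C|-2)$. Moreover, $\lambda(G)=1$ if and only if $G$ is chordal. If $G$ is not chordal, then
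\[
\lambda(G)=\max_{H\text{ a hole}}\frac{\alpha(H)}{|H|-2}\geq\frac{g}{g-2}.
\]
A dominated hole $H$ has $\alpha(H)=|H|$, so equality holds if every hole is dominated.
\end{theorem}

\begin{proof}
If (\ref{def}) can always be achieved and $\tau(f)\leq1$, then $f(C)\leq\lambda(|C|-2)$ by Lemma \ref{lcycle}. This gives the first claim.

Conversely, let $1\leq\lambda<\infty$ satisfy $\alpha(H)\leq\lambda(|H|-2)$ for every hole $H$, and let $f$ be any weighting. Applying the definition of $\alpha$ to $\pm f/t$, with $t$ decreasing to $\tau(f)$, we get $|f(H)|\leq\alpha(H)\tau(f)$. So condition (iii) of Lemma \ref{lcycle} holds with $t=\lambda\tau(f)$, and (\ref{def}) can be achieved. This proves the formula for $\lambda(G)$, and also Theorem \ref{thFJ}.

Given an oriented hole $H$, let $f$ be $1$ along $H$ and $0$ on all other edges. A triangle contains at most one edge of $H$. Hence $\tau(f)\leq1$ and $\alpha(H)\geq|H|$, which gives the lower bound. If $z$ dominates $H$, then, for any $f$, the sums of the $|H|$ triangles formed by $z$ and an edge of $H$ add up to $f(H)$. So $\alpha(H)\leq|H|$.
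\end{proof}

In particular, $\lambda(G)=g/(g-2)$ whenever one row is fully specified.

\begin{example}
The PRM
\[
A=\left[
\begin{array}{ccccc}
1 & 2 & x & \frac{1}{2} & 1\\
\frac{1}{2} & 1 & 2 & y & 1\\
\frac{1}{x} & \frac{1}{2} & 1 & 2 & 1\\
2 & \frac{1}{y} & \frac{1}{2} & 1 & 1\\
1 & 1 & 1 & 1 & 1
\end{array}
\right]
\]
has graph $W_{4}$, and $MT(A)=2$. The product along $12341$ is $16$, so every completion has $MT\geq4$. The choice $x=y=1$ attains $4$, in agreement with $\lambda(W_{4})=2$.
\end{example}

Since $\lambda(W_{4})$ is finite, every PRM with graph $W_{4}$ and $MT=1$ has a consistent completion. Thus the necessity of chordality asserted for consistent completions in \cite[Theorem 2]{FJ} does not hold. By Theorem \ref{thholes}, chordality is necessary if $MT$ is to be preserved for all data.

\section{Near consistent completions: the bridged case\label{bridged}}

We bound $\alpha(H)$ by spanning $H$ with few triangles. A \emph{disc} is a finite plane graph, without loops but possibly with parallel edges, whose outer face is bounded by a cycle of length $k\geq3$ and whose other faces are bounded by $3$-cycles. It is \emph{simple} if it has no parallel edges. Vertices not on the outer cycle are \emph{inner}. By Euler's formula, a disc with $m$ inner vertices has
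\begin{equation}
k-2+2m\ \text{ inner faces}\qquad\text{and}\qquad2k-3+3m\ \text{ edges.} \label{euler}
\end{equation}

A \emph{filling} of a closed lazy walk $W$ in $G$ is a disc, together with a map $\phi$ from its vertices to those of $G$, such that the outer cycle is mapped to $W$ and $\phi(x)\simeq\phi(y)$ for each edge $xy$. The image of an inner face is a triangle or has sum $0$. Adding over the inner faces, oriented alike, gives
\begin{equation}
|f(W)|\leq(k-2+2m)\,\tau(f). \label{stokes}
\end{equation}

The next lemma is the minimal disc argument of \cite{Chepoi,JS}. We prove it in the form we need.

\begin{lemma}
\label{lfill}If $G$ is bridged and $g<\infty$, then every cycle of $G$ has a filling by a simple disc whose inner vertices all have degree at least $g$.
\end{lemma}

\begin{proof}
We first show, by induction, that every closed lazy walk $W$ of length $k\geq3$ has a filling, and that it has one without inner vertices if $k<g$. This is clear for $k=3$. Let $k\geq4$. If $v_{i}\simeq v_{j}$ for two positions that are not cyclically consecutive, then the step $v_{i}v_{j}$ divides $W$ into two closed lazy walks with lengths between $3$ and $k-1$. Glue their fillings along the corresponding edge; this creates no inner vertex. If there are no such positions, then $W$ is a hole, and $k\geq g$. As $W$ is not isometric, two of its vertices are joined by a path $P$ shorter than both arcs of $W$ between them. Each arc forms with $P$ a closed walk of length between $3$ and $k-1$. Glue their fillings along $P$.

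Now take a filling of the given cycle with the fewest inner vertices. Suppose that it has two parallel edges. They enclose a vertex, since each inner face has three distinct vertices. Delete everything strictly between them, and delete one of the two that is not on the outer cycle. This gives a filling with fewer inner vertices, a contradiction. So the disc is simple.

Consequently, the faces at an inner vertex $x$ form a region bounded by a cycle of length $\deg x\geq3$. If $\deg x<g$, this region can be refilled without inner vertices, by the first paragraph. This again contradicts minimality.
\end{proof}

For an integer $g\geq6$, let $\rho$ be the nonnegative root of $\rho^{2}=(g-6)(\rho+1)$, and put $\theta=\rho/(\rho+1)<1$. Then
\begin{equation}
\rho=g-6+\theta,\qquad\text{and}\qquad1+\frac{2}{\rho}=\sqrt{\frac{g-2}{g-6}}\quad\text{if }g\geq7. \label{rho}
\end{equation}
The reciprocal of this square root is the isoperimetric constant of the $g$-regular triangulation of the plane \cite{HJL,HS}. Oh \cite{Oh} proved the corresponding inequality when all degrees are at least $g$. Since we divide by $k-2$ rather than by $k$, we need a version with an additive term, which we prove directly.

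\begin{lemma}
\label{liso}Let $g\geq6$. If a simple disc $D$ with outer cycle of length $k$ has $m\geq1$ inner vertices, all of degree at least $g$, then
\[
k\geq g+\rho(m-1).
\]
\end{lemma}

\begin{proof}
We use induction on $m$. Let $I$ be the subgraph induced by the inner vertices, and write $e(\cdot)$ for the number of edges. We claim that each block $B$ of $I$, with $b$ vertices, satisfies
\[
e(B)\leq(3-\theta)(b-1).
\]
This is clear for $b\leq2$. Otherwise $B$ is $2$-connected, and its outer face is bounded by a cycle, of length $k'$ say. The part of $D$ on and inside this cycle is a simple disc. It is a $2$-connected subgraph of $I$ containing $B$, so it equals $B$. Its $m'=b-k'<m$ inner vertices have degree at least $g$. Thus $k'\geq\rho m'$, trivially if $m'=0$, and by induction and $g\geq\rho$ otherwise. Equivalently, $k'\geq\theta b$. By (\ref{euler}), $e(B)=3(b-1)-k'$, and the claim follows.

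The numbers $b-1$ add up to at most $m-1$, so $e(I)\leq(3-\theta)(m-1)$. At least $gm-e(I)$ edges of $D$ have an inner end. By (\ref{euler}), exactly $k-3+3m$ edges are not on the outer cycle. Hence
\[
k\geq(g-3)m+3-(3-\theta)(m-1)=g+(g-6+\theta)(m-1),
\]
and (\ref{rho}) finishes the proof.
\end{proof}

We can now give our main result. Theorem \ref{thFJ} is its case $g=\infty$.

\begin{theorem}
\label{thmain}Let $G$ be a bridged graph with $g\geq7$. Then every PRM $A$ with graph $G$ has a reciprocal completion $\widetilde{A}$ such that
\[
MT(\widetilde{A})\leq MT(A)^{\sqrt{(g-2)/(g-6)}}.
\]
More precisely, if $g$ is finite, then
\begin{equation}
\frac{g}{g-2}\leq\lambda(G)<\sqrt{\frac{g-2}{g-6}}. \label{main}
\end{equation}
For each finite $g\geq7$, these bounds are the minimum and the supremum of $\lambda(G)$ over the bridged graphs whose shortest hole has length $g$. For $g=6$, the supremum is infinite.
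\end{theorem}

\begin{proof}
The chordal case and the lower bound are in Theorem \ref{thholes}. Let $H$ be a hole of length $k$, and fill it as in Lemma \ref{lfill}, with $m$ inner vertices. Since $g-\rho>5$, Lemma \ref{liso} gives $\rho m<k-2$ (which is also true if $m=0$). By (\ref{stokes}),
\[
\alpha(H)\leq k-2+2m<\left(1+\frac{2}{\rho}\right)(k-2).
\]
There are finitely many holes, so (\ref{main}) follows from Theorem \ref{thholes} and (\ref{rho}).

For sharpness, fix $g\geq6$. We use the balls $T_{r}$ of the $g$-regular triangulation. These are simple discs with inner degrees $g$ and outer degrees $3$ or $4$, built as follows. Start with $T_{1}=W_{g}$. To get $T_{r+1}$, first attach a triangle with a new apex to each outer edge of $T_{r}$. Then, for each outer vertex $x$ of $T_{r}$, join the two apexes adjacent to $x$ by a path with $g-2-\deg_{T_{r}}x$ new intermediate vertices, all adjacent to $x$.

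By Lemma \ref{liso}, a cycle of $T_{r}$ of length less than $g$ encloses no vertex, so it bounds a face or has a chord. The rim of $T_{1}$ remains a hole. Thus the shortest hole of $T_{r}$ has length $g$, and every triangle of $T_{r}$ bounds an inner face. So the clique complex is the disc itself, and $T_{r}$ is bridged by Theorem \ref{thChepoi}. By Theorem \ref{thholes}, $T_{1}$ attains the lower bound in (\ref{main}).

Let $T_{r}$ have $k_{r}$ outer and $m_{r}$ inner vertices. The counterclockwise sums around the inner faces are linearly independent functions of $f$. Indeed, in a vanishing combination, faces sharing an edge have equal coefficients, and faces with an outer edge have coefficient $0$. So there is an $f$ for which all these sums equal $1$. Then $\tau(f)=1$, and the sum of the outer cycle is the number of inner faces. Therefore
\begin{equation}
\lambda(T_{r})\geq1+\frac{2m_{r}}{k_{r}-2}. \label{ball}
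\end{equation}

We have $m_{r+1}=m_{r}+k_{r}$ and $e(T_{r})=3m_{r+1}-3-k_{r}$. The outer cycle of $T_{r+1}$ has no chord, so counting the edges not on it gives $gm_{r+1}-e(T_{r})=k_{r+1}-3+3m_{r+1}$. That is,
\[
k_{r+1}=k_{r}+(g-6)m_{r+1}+6.
\]
By (\ref{rho}), this can be written as
\[
k_{r+1}-\rho m_{r+1}=\frac{k_{r}-\rho m_{r}}{\rho+1}+6.
\]
If $g\geq7$, then $k_{r}-\rho m_{r}$ is bounded while $m_{r}\rightarrow\infty$, and the right side of (\ref{ball}) tends to $1+2/\rho$. If $g=6$, then $k_{r}=6r$ and $m_{r}=3r^{2}-3r+1$, so $\lambda(T_{r})>r$.
\end{proof}

\section{Near consistent completions: the non-bridged case\label{nonbridged}}

We now show that, for $g\geq7$, the upper bound in (\ref{main}) fails for every graph that is not bridged. To do so, we construct data with small triangle sums and a large sum along an isometric cycle. The first construction uses two distance functions, a classical device in filling problems \cite{Gromov}.

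\begin{lemma}
\label{lquad}If $C$ is an isometric cycle of length $k\geq6$, then $\alpha(C)\geq k^{2}/4-2$.
\end{lemma}

\begin{proof}
Let $C=c_{0}c_{1}\cdots c_{k-1}c_{0}$, and let $s$ be an integer nearest to $k/4$. On the component of $C$, put
\[
\Phi(v)=(d(v,c_{0}),d(v,c_{s}))\in\mathbb{R}^{2},\qquad f(u,v)=\det(\Phi(u),\Phi(v)),
\]
and let $f=0$ elsewhere. The sum of a cycle in this component is twice the signed area of its image polygon. The image of a triangle lies in a unit square, so $\tau(f)\leq1$.

Let $h=k/2$. The rectangle with corners $(0,s)$, $(s,0)$, $(h,h-s)$, $(h-s,h)$ has area $s(k-2s)$. Since $C$ is isometric, its image goes once around this rectangle if $k$ is even. If $k$ is odd, the last two corners are cut off, each with a loss of area $1/4$. Hence
\[
|f(C)|\geq2s(k-2s)-1=\frac{k^{2}}{4}-4\left(s-\frac{k}{4}\right)^{2}-1\geq\frac{k^{2}}{4}-2.
\]
\end{proof}

A better estimate is needed for $k=7$. The same construction handles a case that arises in Section \ref{dense}.

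\begin{lemma}
\label{lshort}If $H$ is an isometric $7$-cycle, or a hole of length $5$ that is not dominated, then $\alpha(H)\geq\frac{7}{3}(|H|-2)$.
\end{lemma}

\begin{proof}
Let $k=|H|$, and denote the vertices of $H$ in order by $c_{i}$, with $i$ taken modulo $k$. Put $\ell=2$ if $k=7$, and $\ell=3$ if $k=5$. The neighbors on $H$ of a vertex $v\notin H$ fall into maximal runs $c_{a},\ldots,c_{a+b}$. In both cases the hypothesis implies that $b\leq\ell$, and that a run with $b=\ell$ is the only run of $v$. Call $v$ \emph{long} if it has such a run.

Put $f(c_{i},c_{i+1})=2\ell+1$ and, for each run as above,
\[
f(c_{a+i},v)=b-2i,\qquad0\leq i\leq b.
\]
Put $f(u,v)=1$ if $u$ and $v$ are adjacent long vertices and the run of $v$ starts where that of $u$ ends. This cannot hold in both directions, since $k$ does not divide $2\ell$. Let $f$ be $0$ on all other edges.

A triangle with two vertices on $H$ has sum $\pm(2\ell-1)$. The sum of a triangle disjoint from $H$ has absolute value at most $3\leq2\ell-1$. A triangle $c_{i}uv$, with $u,v\notin H$, has sum
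\[
\sigma=f(c_{i},u)+f(u,v)-f(c_{i},v),
\]
in which $f(c_{i},u)$ and $f(c_{i},v)$ are integers in $[-\ell,\ell]$. They differ by $2\ell$ only if $u$ and $v$ are long and one run starts where the other ends. So $|\sigma|\leq2\ell-1$ if $f(u,v)=0$. Otherwise, we may assume that $f(u,v)=1$, with runs $c_{0},\ldots,c_{\ell}$ for $u$ and $c_{\ell},\ldots,c_{2\ell}$ for $v$. At $c_{\ell}$ we get $\sigma=1-2\ell$. For $k=7$ there is no other common neighbor on $H$. For $k=5$ there are also $c_{0}$ and $c_{1}$, which give $\sigma=3+1+1$ and $\sigma=1+1+3$.

Thus $\tau(f)\leq2\ell-1$, and $\alpha(H)\geq k(2\ell+1)/(2\ell-1)$. This is $35/3$ for $k=7$, and $7$ for $k=5$.
\end{proof}

When $g$ is large, much more is true. The next lemma is a combinatorial analogue of the exponential growth of tubes around a closed geodesic in negative curvature.

\begin{lemma}
\label{lexp}Suppose that $G$ is not bridged and $g\geq10$. If $r$ and $s$ are positive integers with $4r+2s<g$, then $\lambda(G)>s^{r-1}/3$.
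\end{lemma}

\begin{proof}
Let $C=c_{0}\cdots c_{k-1}c_{0}$ be an isometric cycle with $k\geq g$. Let $S_{j}$ and $B_{j}$ be the subgraphs induced by the vertices at distance exactly $j$, and at most $j$, from $C$. We first prove the following.

\medskip
\noindent$(\ast)$ \emph{Let $2\leq j\leq r$. If $x,y\in S_{j-1}$ have neighbors in $S_{j}$ that are equal, or joined by a walk in $S_{j}$ of length at most $s$, then $x\simeq y$.}
\medskip

Suppose not, and let $x',y'$ be vertices of $C$ nearest to $x,y$. Then
\[
d(x',y')\leq2(j-1)+s+2=2j+s.
\]
Since $C$ is isometric, going from $x$ to $x'$, along $C$ to $y'$, and on to $y$ gives a walk of length at most $4j+s-2$ with interior in $B_{j-2}$. Take a shortest path from $x$ to $y$ with interior in $B_{j-2}$, and a shortest one with interior in $S_{j}$. Both are chordless and have length at least $2$, and no edge joins their interiors. So they form a hole of length at most $4j+2s<g$, a contradiction.

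Put $\varepsilon_{j}=3/s^{j-1}$. For $j=1,\ldots,r$, we construct a weighting $\omega_{j}$ of $B_{j}$ such that
\begin{equation}
\tau(\omega_{j})=0,\qquad\omega_{j}(C)=k,\qquad|\omega_{j}|\leq\varepsilon_{j}\ \text{ on the edges of }S_{j}. \label{omega}
\end{equation}

For $j=1$, let $p(c_{i})=i$, and for $v\in S_{1}$ let $p(v)$ be the index of a neighbor of $v$ on $C$. For an edge $uv$ of $B_{1}$, isometry shows that $p(v)-p(u)$ is congruent modulo $k$ to a unique integer in $[-3,3]$. Let this integer be $\omega_{1}(u,v)$. A triangle sum is a multiple of $k$ of absolute value at most $9$, so it is $0$. Thus (\ref{omega}) holds.

Let $j\geq2$. Define $R:B_{j}\rightarrow B_{j-1}$ by fixing the vertices of $B_{j-1}$ and sending each vertex of $S_{j}$ to a neighbor in $S_{j-1}$. By $(\ast)$, $R(u)\simeq R(v)$ for every edge $uv$ of $B_{j}$. So
\[
\eta(u,v)=\omega_{j-1}(R(u),R(v))
\]
is a weighting of $B_{j}$ with $\tau(\eta)=0$ and $\eta(C)=k$.

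If $u_{0}\cdots u_{s}$ is a walk in $S_{j}$, then the vertices $R(u_{i})$ are pairwise equal or adjacent, by $(\ast)$. As $\tau(\omega_{j-1})=0$, the $\eta$-sum of this walk equals $\omega_{j-1}(R(u_{0}),R(u_{s}))$, which has absolute value at most $\varepsilon_{j-1}$. Now traverse any closed walk $W$ in $S_{j}$ a total of $s$ times, and cut the result into $|W|$ walks of length $s$. This gives $|\eta(W)|\leq\varepsilon_{j}|W|$.

Hence, with arc costs $\varepsilon_{j}+\eta(u,v)$, no closed walk in $S_{j}$ has negative cost. For $v\in S_{j}$, let $h(v)$ be the least cost of a walk in $S_{j}$ ending at $v$, length $0$ being allowed. Let $h=0$ on $B_{j-1}$, and put
\[
\omega_{j}(u,v)=\eta(u,v)+h(u)-h(v).
\]
Cycle sums are unchanged. On an edge of $S_{j}$ we have $\omega_{j}\geq-\varepsilon_{j}$ in both directions, so $|\omega_{j}|\leq\varepsilon_{j}$. This proves (\ref{omega}).

Finally, let $f=\omega_{r}/\varepsilon_{r}$ on the edges of $B_{r}$, and $f=0$ elsewhere. A triangle not contained in $B_{r}$ has at most one edge in $B_{r}$, and such an edge lies in $S_{r}$. So $\tau(f)\leq1$ and $f(C)=k/\varepsilon_{r}$. By Theorem \ref{thholes}, $\lambda(G)>1/\varepsilon_{r}$.
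\end{proof}

\begin{theorem}
\label{thgap}If $G$ is not bridged, then $\lambda(G)\geq5/3$, and this bound is attained by $W_{5}$. If also $g\geq7$, then
\[
\lambda(G)\geq\frac{7}{3}>\sqrt{\frac{g-2}{g-6}}.
\]
Moreover, $\lambda(G)\geq g^{(1/4-o(1))g}$ as $g\rightarrow\infty$, uniformly over non-bridged graphs.
\end{theorem}

\begin{proof}
Take an isometric cycle of length $k\geq4$, and use Theorem \ref{thholes}. If $k\leq5$, then $\lambda(G)\geq5/3$, with equality for $W_{5}$. If $k\geq6$, Lemma \ref{lquad} gives
\[
\lambda(G)\geq\frac{k^{2}-8}{4(k-2)}.
\]
This bound increases with $k$. It equals $7/4$ for $k=6$ and $7/3$ for $k=8$. For $k=7$, Lemma \ref{lshort} gives $7/3$. Note that $7/3>\sqrt{5}\geq\sqrt{(g-2)/(g-6)}$ for $g\geq7$. For the last claim, apply Lemma \ref{lexp} with $s=\lfloor g/\log g\rfloor$ and $r=\lfloor(g-2s-1)/4\rfloor$.
\end{proof}

Together, these results describe the patterns for which $MT$ can always be nearly preserved, up to an additive $4$ in the length of the shortest hole.

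\begin{theorem}
\label{thstab}Let $0<\varepsilon<2/3$. If $\lambda(G)\leq1+\varepsilon$, then $G$ is bridged and $g\geq2+2/\varepsilon$. Conversely, if $G$ is bridged and $g\geq6+2/\varepsilon$, then $\lambda(G)\leq1+\varepsilon$.
\end{theorem}

\begin{proof}
The first statement follows from Theorems \ref{thgap} and \ref{thholes}. The second follows from Theorem \ref{thmain}, as $\sqrt{1+4/(g-6)}\leq1+2/(g-6)$.
\end{proof}

\section{Near consistent completions: the dense and random cases\label{dense}}

Two missing comparisons can already create a hole of length $4$, so Theorem \ref{thmain} does not cover all patterns with few missing entries. For these we can find the exponent exactly. Say that a vertex $z$ \emph{misses} $v$ if $z\not\simeq v$. Let $\Delta$ be the largest number of vertices missed by one vertex, that is, the largest number of unspecified entries in a row.

If $\Delta<n/4$, then for any four vertices there is a vertex that misses none of them. Conditions of this kind are known to force the first homology of the clique complex to vanish \cite{Mesh}. The next theorem may be viewed as a sharp quantitative form of that fact.

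\begin{theorem}
\label{thdense}Let $G$ have $n$ vertices, and suppose that $\Delta<n/4$. Then
\[
\lambda(G)=\left\{
\begin{array}{ll}
7/3 & \text{if some hole of length $5$ is not dominated,}\\
g/(g-2) & \text{otherwise.}
\end{array}
\right.
\]
If $\Delta\leq n/5$, the second case occurs, so every PRM $A$ with graph $G$ has a completion with $MT(\widetilde{A})\leq MT(A)^{2}$.
\end{theorem}

\begin{proof}
We may assume that $G$ is not chordal. Let $c$ be the claimed value. By Theorem \ref{thholes} and Lemma \ref{lshort}, $\lambda(G)\geq c$. In both cases $c\geq g/(g-2)$, that is,
\begin{equation}
(c-1)g\geq2c. \label{cg}
\end{equation}
We show, by induction on $k$, that $\alpha(H)\leq c(k-2)$ for every hole $H$ of length $k$. If $H$ is dominated, then $\alpha(H)=k$, and this follows from (\ref{cg}).

Suppose that $H$ is not dominated. On average, a vertex of $G$ misses at most $k\Delta/n<k/4$ vertices of $H$. Choose $z$ that misses $q<k/4$ of them. A vertex of $H$ misses $k-3\geq k/4$ of them, so $z\notin H$. Thus $q\geq1$ and $k\geq4q+1$. In particular, every hole of length $4$ is dominated.

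The missed vertices form $t\leq q$ maximal runs along $H$, of sizes $j_{1},\ldots,j_{t}$. The $i$th run, its two neighbors on $H$, and $z$ form a hole $H_{i}$ of length $j_{i}+3<k$. Hence $g\leq q+3$. Each of the remaining $e=k-q-t$ edges of $H$ forms a triangle with $z$. For any weighting, the sums of these triangles and holes add up to the sum of $H$. So
\begin{equation}
\alpha(H)\leq e+\sum_{i=1}^{t}\alpha(H_{i}). \label{cone}
\end{equation}

If $k=5$, then $c=7/3$, $q=t=1$, and $H_{1}$ is a dominated hole of length $4$. So (\ref{cone}) gives $\alpha(H)\leq3+4=c(k-2)$.

If $k\geq6$, then $e\geq q+3\geq g$. Indeed, $e=k-2\geq4$ if $q=1$, while $e\geq2q+1\geq q+3$ if $q\geq2$. By (\ref{cone}), induction and (\ref{cg}),
\[
\alpha(H)\leq e+c\sum_{i=1}^{t}(j_{i}+1)=ck-(c-1)e\leq c(k-2).
\]
Thus $\lambda(G)=c$, by Theorem \ref{thholes}.

Finally, let $\Delta\leq n/5$. Of the $n-5$ vertices outside a hole of length $5$, at most $5(\Delta-2)\leq n-10$ miss a vertex of it. So the hole is dominated.
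\end{proof}

Neither of the fractions $1/4$ and $1/5$ can be increased.

\begin{example}
Divide $n=4q$ alternatives into classes $V_{0},\ldots,V_{3}$ of size $q$, with indices modulo $4$. Let $a_{uv}=1$ within a class, and $a_{uv}=2=1/a_{vu}$ for $u\in V_{i}$, $v\in V_{i+1}$. Leave opposite classes uncompared. Then $\Delta=n/4$. Every triangle lies within two consecutive classes, so $MT(A)=1$. But a $4$-cycle has product $16$, so there is no consistent completion, and $\lambda(G)=\infty$.
\end{example}

\begin{example}
Take a $5$-cycle $c_{0}\cdots c_{4}c_{0}$ and a disjoint clique divided into five classes of size $q\geq4$. Join the $i$th class to every vertex of the cycle except $c_{i}$. Then $n=5q+5$ and $\Delta=q+2=n/5+1<n/4$. The $5$-cycle is a hole that is not dominated, so $\lambda(G)=7/3$.
\end{example}

A much larger share of the comparisons may be missing if their positions are random. The case $p=1/2$ below says that almost all graphs have exponent $2$.

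\begin{theorem}
\label{thrandom}Fix $0<p<1$, and let each pair of $n$ vertices be an edge of $G$ independently with probability $p$. Then $\lambda(G)=2$ with probability tending to $1$ as $n\rightarrow\infty$.
\end{theorem}

\begin{proof}
Each of $\lfloor n/4\rfloor$ disjoint sets of four vertices induces a hole, independently, with probability $3p^{4}(1-p)^{2}$. The probability that some five vertices have no common neighbor is at most $n^{5}(1-p^{5})^{n-5}$. So, with probability tending to $1$, we have $g=4$ and every set of at most five vertices has a common neighbor. Assume both. Then $\lambda(G)\geq2$ by Theorem \ref{thholes}.

Let $\tau(f)\leq1$. We show that $|f(W)|\leq2(k-2)$ for every closed walk $W$ of length $k\geq4$. If $k\leq5$, a common neighbor gives $|f(W)|\leq k\leq2(k-2)$. If $k\geq6$, let $z$ be a common neighbor of five consecutive vertices $v_{0},\ldots,v_{4}$ of $W$. Replacing $v_{0}\cdots v_{4}$ by $v_{0}zv_{4}$ shortens $W$ by $2$ and changes its sum by four triangle sums. The claim follows by induction. Hence $\lambda(G)\leq2$, by Theorem \ref{thholes}.
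\end{proof}

\section{Conclusions\label{concl}}

Chordal patterns are exactly those for which the triad measure can always be preserved. They are the limiting case of the bridged patterns with no hole shorter than $7$, for which we have found the sharp bounds on its growth. Every pattern with exponent close to $1$ is of this kind. We have also found the exact exponent when each row has fewer than a quarter of its entries missing, and for almost all patterns.

Two questions remain. We do not know whether the lower bound $g^{(1/4-o(1))g}$ for non-bridged graphs has the right order of growth. We also do not know whether $\lambda(G)$ can be computed in polynomial time for an arbitrary graph.

\end{document}
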